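# Greed Is Good, One Element at a Time: A Short Analysis of Sample Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Harshaw and Karbasi proved that one greedy run on a random sample maximizes a non-negative submodular function over a $k$-extendible system to within a factor of $(k+1)^2/k$. The factor drops to $k+1$ for monotone objectives and to $k$ for linear ones. We give a self-contained proof of all three guarantees in about a page. Each element is weighted by the gain it would earn if it were added to the sample. This weight is independent of whether the element was actually sampled, which reduces the analysis to one deterministic inequality about the ordinary greedy algorithm. The proof needs no auxiliary algorithm, no conditioning on histories and no separate analysis for linear objectives.

**Keywords**: Submodular maximization, $k$-extendible systems, subsampling, leave-one-out analysis

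## 1 Introduction

Submodular functions model diminishing returns, and maximizing them under combinatorial constraints is a basic task in summarization, sensing and recommendation. For monotone objectives, the greedy algorithm is a $(k+1)$-approximation over any $k$-extendible system (Fisher et al., 1978). This class of constraints includes matchings and intersections of $k$ matroids. Without monotonicity, the greedy solution can be arbitrarily poor.

Feldman, Harshaw and Karbasi (2017) found a simple remedy. Their algorithm, SampleGreedy, keeps each element with probability about $1/k$ and runs greedy on the elements kept. Their main theorem (Theorem 1 there) states that this gives a $(k+1)^2/k$-approximation, with better ratios for monotone and linear objectives. The same paper contains a deterministic algorithm for $k$-systems and nearly matching hardness results, which are separate from this theorem and are not treated here.

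The original proof postpones each coin toss until greedy is about to pick the element concerned. This requires an auxiliary algorithm, which maintains a randomly evolving copy of the optimum under three invariants. Expectations are then computed by conditioning on the history of that algorithm.

In this paper we analyze SampleGreedy directly. Given the sample $R$, let $w(u)$ be the gain with which greedy picks $u$ when run on $R\cup\{u\}$, or zero if it does not pick $u$. The value that the output $S$ misses is at most
$$w(\mathrm{OPT}\setminus S)+k\cdot w(S\setminus \mathrm{OPT}),$$
where the first term pays for sampling and the second pays for the constraint. Now $w(u)$ does not depend on the coin of $u$. So if an element is $k$ times as likely to be dropped as to be kept, the first term has the same expectation as $k\cdot w(S\cap \mathrm{OPT})$. In expectation, the two terms therefore add up to $k\cdot w(S)$, and $w(S)$ is at most the value of $S$. Table 1 compares the two proofs.

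**Table 1: Ingredients of the Two Proofs**

| | Feldman et al. (2017) | This paper |
|---|---|---|
| Object analyzed | auxiliary algorithm with three invariants | SampleGreedy itself |
| Expected gains | two lemmata, by conditioning on histories | one independence observation |
| Non-monotone objectives | a lemma of Buchbinder et al. (2014) | averaging over $k+1$ disjoint runs |
| Linear objectives | three further lemmata | one subtraction |

**Organization:** Section 2 discusses earlier proofs and the origins of the ideas we use. Section 3 fixes notation and states the theorem, and Section 4 proves it. Appendix A is an optional remark on worst-case running time.

## 2 Related Works

The closest work is the original proof (Feldman et al., 2017, Section 5 and Appendix B) and its journal version (Harshaw et al., 2022). The latter keeps the auxiliary algorithm and adds an inductive proof that it is equivalent to SampleGreedy. Postponed coin tosses also underlie the analyses of sampled greedy algorithms for matroids (Feldman and Zenklusen, 2015; Joyce, 2026, Lemma A.1), knapsacks (Amanatidis et al., 2020) and $k$-systems (Han et al., 2021). Feldman et al. (2020) reach the ratio $(k+1)^2/k$ deterministically, but with $O(k^2nr)$ oracle queries rather than $O(n+nr/k)$.

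Asking what greedy would do if one element were added to a random sample is an idea from distributed submodular maximization (Barbosa et al., 2015; Mirrokni and Zadimoghaddam, 2015). There, a second round of optimization collects the value of the optimal elements that greedy would pick. A comparison with the run that omits one element also appears in recent work on random-order streaming (arXiv:2612.12415). An older precedent is Chan's (1998) backwards analysis of the sampling lemma of Karger, Klein and Tarjan, which likewise replaced a proof by postponed coin tosses.

Our exchange argument follows Mestre (2006). The device of protecting optimal elements that greedy picks later appears in Feldman et al. (2020, Proposition 4). Handling non-monotonicity through disjoint solutions appears in Gupta et al. (2010), and we use it in the random partition form of Mirrokni and Zadimoghaddam (2015, proof of Lemma 2.4). The balance between sampling loss and constraint loss is the insight of Feldman et al. (2017).

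Our contribution is the choice of weights, together with the observation that they yield all three exact ratios from a single inequality. We are not aware of an earlier proof of the theorem along these lines.

## 3 Preliminaries and Main Results

### 3.1 Preliminaries

Let $\mathcal N$ be a ground set of size $n$. We write $A+u$ for $A\cup\{u\}$ and $\Delta f(u\mid A)$ for $f(A+u)-f(A)$.

**Definition 1.** A function $f\colon 2^{\mathcal N}\to\mathbb R$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq\mathcal N$. It is *linear* if equality always holds, and *monotone* if $f(A)\le f(B)$ whenever $A\subseteq B$.

We use two immediate consequences of submodularity. The first is that $\Delta f(u\mid B)\le\Delta f(u\mid A)$ for $A\subseteq B$ and $u\notin B$. The second is that, for any set $A$ and pairwise disjoint sets $X_1,\dots,X_m$,
$$f(A\cup X_1\cup\dots\cup X_m)-f(A)\le\sum_{j=1}^m\big[f(A\cup X_j)-f(A)\big],\tag{1}$$
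as one sees by adding the sets $X_j$ one at a time.

An *independence system* $(\mathcal N,\mathcal I)$ is given by a non-empty family $\mathcal I\subseteq 2^{\mathcal N}$ that is closed under taking subsets. Its members are called *independent*, and $r$ denotes their largest size.

**Definition 2.** Let $k$ be a positive integer. An independence system is *$k$-extendible* if, whenever $A\subseteq B\in\mathcal I$, $u\notin B$ and $A+u\in\mathcal I$, some set $Y\subseteq B\setminus A$ with $|Y|\le k$ satisfies $(B\setminus Y)+u\in\mathcal I$.

Evaluating $f$ and testing independence take unit time. We fix an independent set $\mathrm{OPT}$ of maximum value.

### 3.2 Main Contribution

We give a new proof of the following theorem. The algorithm it refers to is stated in Section 4.

**Theorem 1** (Feldman, Harshaw and Karbasi, 2017). *Let $f\colon2^{\mathcal N}\to\mathbb R_{\ge0}$ be submodular, and let $(\mathcal N,\mathcal I)$ be $k$-extendible. SampleGreedy with sampling probability $p$ returns an independent set $S$ with the following guarantees.*

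1. *If $p=\frac1{k+1}$, then $\mathbb E[f(S)]\ge\frac{k}{(k+1)^2}f(\mathrm{OPT})$.*
2. *If $p=\frac1{k+1}$ and $f$ is monotone, then $\mathbb E[f(S)]\ge\frac1{k+1}f(\mathrm{OPT})$.*
3. *If $p=\frac1k$ and $f$ is linear, then $\mathbb E[f(S)]\ge\frac1kf(\mathrm{OPT})$.*

*In each case the expected running time is $O(n+nr/k)$.*

The time bound of the original theorem is also in expectation, as Harshaw et al. (2022) make explicit.

## 4 Sample Greedy: A Leave-One-Out Analysis

Fix an order on $\mathcal N$ for breaking ties. The *greedy run on* a set $X\subseteq\mathcal N$ starts from $A=\varnothing$. While some $u\in X$ has $A+u\in\mathcal I$ and $\Delta f(u\mid A)>0$, it picks such an element with the largest gain $\Delta f(u\mid A)$ and adds it to $A$. It then outputs $A$.

> **Algorithm 1: SampleGreedy**$(\mathcal N,f,\mathcal I,p)$
>
> 1. Let $R$ contain each element of $\mathcal N$ independently with probability $p$.
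> 2. Return the output $S$ of the greedy run on $R$.

For $u\in\mathcal N$, let the *weight* $w(u)\ge0$ be the gain with which the greedy run on $R+u$ picks $u$, or $0$ if that run never picks $u$. Write $w(X)=\sum_{u\in X}w(u)$. For $u\in R$, the run on $R+u$ is the actual run. Hence $w$ vanishes on $R\setminus S$, and
$$w(S)=f(S)-f(\varnothing)\le f(S).\tag{2}$$

Our first observation says that the output collects, on average, a $p$ fraction of the weight of the optimum.

**Observation 1.** $\mathbb E[w(S\cap\mathrm{OPT})]=p\cdot\mathbb E[w(\mathrm{OPT})]$.

*Proof.* The weight $w(u)$ is a function of the set $R+u$, which is independent of the event $u\in R$. Thus $\mathbb E[w(u)\mathbf 1_{u\in S}]=\mathbb E[w(u)\mathbf 1_{u\in R}]=p\cdot\mathbb E[w(u)]$. Sum over $u\in\mathrm{OPT}$. ∎

The next lemma involves no probability. A useful optimal element that is missing from $S$ either would have been picked had it been sampled, or was crowded out by an element at least as good.

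**Lemma 1.** *For every sample $R$,*
$$f(S\cup\mathrm{OPT})\le f(S)+w(\mathrm{OPT}\setminus S)+k\cdot w(S\setminus\mathrm{OPT}).$$

*Proof.* Start with $B=\mathrm{OPT}$, and insert the elements $u$ of $S\setminus\mathrm{OPT}$ into $B$ in the order in which they were picked. The set $(B\cap S)+u$ is a subset of $S$, so it is independent. By Definition 2, we can therefore keep $B$ independent by letting $u$ *evict* at most $k$ elements of $B\setminus S$. No element of $S$ is ever evicted.

Fix $v\in\mathrm{OPT}\setminus S$. The run on $R+v$ agrees with the run on $R$ unless and until it picks $v$. There are three possibilities.

* *It picks $v$.* Its solution just before that step is a subset of $S$, so $\Delta f(v\mid S)\le w(v)$.
* *It does not pick $v$, and some $u$ evicts $v$.* Let $A$ be the set of elements picked before $u$. Just before the eviction, $B$ contained $A+v$, so $A+v$ is independent. Since the run on $R+v$ preferred $u$, we have $\Delta f(v\mid S)\le\Delta f(v\mid A)\le w(u)$.
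* *It does not pick $v$, and $v$ is never evicted.* The final $B$ contains $S+v$, so $S+v$ is independent. Since the run on $R+v$ stopped at $S$, we have $\Delta f(v\mid S)\le0$.

Weights are non-negative, and each $u\in S\setminus\mathrm{OPT}$ evicts at most $k$ elements. Hence, by (1),
$$f(S\cup\mathrm{OPT})-f(S)\le\sum_{v\in\mathrm{OPT}\setminus S}\Delta f(v\mid S)\le w(\mathrm{OPT}\setminus S)+k\cdot w(S\setminus\mathrm{OPT}).\qquad∎$$

All three guarantees now follow by taking expectations.

*Proof of Theorem 1.* The output is independent by construction. Greedy scans $R$ at most $r+1$ times and $\mathbb E[|R|]\le n/k$, which gives the running time.

Observation 1 can be rewritten as $\mathbb E[w(\mathrm{OPT}\setminus S)]=(\frac1p-1)\,\mathbb E[w(S\cap\mathrm{OPT})]$. So Lemma 1 gives
$$\mathbb E[f(S\cup\mathrm{OPT})]\le\mathbb E[f(S)]+\Big(\frac1p-1\Big)\mathbb E[w(S\cap\mathrm{OPT})]+k\,\mathbb E[w(S\setminus\mathrm{OPT})].\tag{3}$$

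*Linear objectives.* Here $p=1/k$ and $f(S\cup\mathrm{OPT})=f(\mathrm{OPT})+w(S\setminus\mathrm{OPT})$. Subtracting $\mathbb E[w(S\setminus\mathrm{OPT})]$ from both sides of (3) and using (2), we get
$$f(\mathrm{OPT})\le\mathbb E[f(S)]+(k-1)\,\mathbb E[w(S)]\le k\,\mathbb E[f(S)].$$

*Submodular objectives.* Here $p=1/(k+1)$, so (3) and (2) give
$$\mathbb E[f(S\cup\mathrm{OPT})]\le\mathbb E[f(S)]+k\,\mathbb E[w(S)]\le(k+1)\,\mathbb E[f(S)].\tag{4}$$
If $f$ is monotone, the left side is at least $f(\mathrm{OPT})$, which proves part 2.

For part 1, assign each element of $\mathcal N$ independently and uniformly to one of $k+1$ classes, and run greedy on each class. The outputs $S_1,\dots,S_{k+1}$ are disjoint, and each is distributed like $S$. By non-negativity and (1),
$$-f(\mathrm{OPT})\le\sum_{j=1}^{k+1}\big[f(S_j\cup\mathrm{OPT})-f(\mathrm{OPT})\big].$$
Taking expectations yields $\mathbb E[f(S\cup\mathrm{OPT})]\ge\frac k{k+1}f(\mathrm{OPT})$, and (4) completes the proof. ∎

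## Appendix A: Worst-Case Running Time

This remark is not needed for Theorem 1. It shows that a small change to the algorithm makes the time bound hold in the worst case, with the same ratios. The case $p=1$ is deterministic, so assume $p\le1/2$.

Let $m=4pn+\log_2n$. Let $T$ be the best independent set of size at most one, and put $\delta=f(T)-f(\varnothing)\ge0$. Modify the algorithm to return $T$ whenever $R=\varnothing$ or $|R|\ge m$. This gains $\delta$ in the first case and, by (1), loses at most $n\delta$ in the second. Since $1+p\le4^p$ and $4^{-p}\le1-p$, Markov's inequality applied to $2^{|R|}$ gives
$$\Pr[|R|\ge m]\le(1+p)^n2^{-m}\le\frac{(1-p)^n}{n}=\frac{\Pr[R=\varnothing]}{n}.$$
So the expected value does not decrease.

The running time is now always $O(n+m\cdot\min\{m,r\})$. If $m\le2\log_2n$, this is $O(n)$. Otherwise $m\le8pn$, and it is $O(n+nr/k)$.
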